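# A Short Convergence Proof for the Level Function Method in Quasiconvex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Xu's convergence theorem for the exact level function method, which minimizes a continuous quasiconvex function over a compact convex set. The theorem concerns infinite runs with uniformly Lipschitz level functions. It states that the gap tends to zero and that, under either an error bound or a lower bound on subgradient norms, a subsequence of the iterates converges to a global minimizer. The proof combines the classical compactness argument for cutting planes with one test point, placed between two consecutive iterates. We also derive the iteration bound for the projected method by a single induction, and we give a counterexample to the stated extension to monotone variational inequalities.

**Key Words.** Level functions, quasiconvex functions, cutting plane methods, global convergence.

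## 1. Introduction

The cutting plane method of Kelley (Ref. 1) and of Cheney and Goldstein (Ref. 2) works with lower estimates of a convex function. Plastria (Ref. 3) carried it over to lower subdifferentiable functions. Xu (Ref. 4) dispensed with lower estimates and required only that each cut be a convex function which vanishes at the current point and is negative at all better points. The resulting level function method has been applied to stochastic dominance constraints (Ref. 5) and to preference robust optimization (Ref. 6).

The main result of Ref. 4 is the convergence theorem for this method, Theorem 3.1 there. Its proof has two parts. The first shows that the gap tends to zero by integrating the model functions over a nested family of sets (Lemma 3.2). The second locates a minimizer by studying the closures of these sets and the balls that they contain (Lemma 3.1 and Propositions 3.2–3.4). We know of no other proof of the theorem in this generality.

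In this paper, we replace the first part by one inequality and the second by the choice of one point. If the conclusion fails, there is a last iterate whose value lies below a suitable level. A point slightly beyond that iterate, in the direction of the next one, satisfies all past and future cuts with a common margin. This prevents the gap from tending to zero.

The ingredients have the following origins.

(a) The inequality in the first part is the classical compactness argument of Refs. 1–2.

(b) The two one-line estimates that turn the hypotheses into a margin come from Ref. 4. One uses an inscribed ball, an idea also familiar from Elzinga and Moore (Ref. 7) and Nesterov (Ref. 8).

(c) The test point is the step that we have not seen elsewhere. It gives a convergent subsequence directly, without treating separately the runs that pass through a minimizer and continue.

(d) Our induction for the projected method is a shorter arrangement of the block argument of Lemaréchal, Nemirovskii, and Nesterov (Ref. 9), which Ref. 4 follows.

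Throughout, $f:\mathbb R^n\to\mathbb R$ is continuous and quasiconvex, and $C\subset\mathbb R^n$ is nonempty, compact, and convex. A global minimizer means a minimizer of $f$ over $C$. We write $\|\cdot\|$ for the Euclidean norm and $\partial$ for the convex subdifferential.

Section 2 recalls level functions. Section 3 contains the proofs, with algorithms and theorems numbered as in Ref. 4. Section 4 concerns variational inequalities. No result of Ref. 4 is used in any proof.

## 2. Level Functions

**Definition 2.1.** See Ref. 4. A continuous convex function $h:\mathbb R^n\to\mathbb R$ is a level function of $f$ at $x$ if $h(x)=0$ and

$$f(y)<f(x)\quad\Longrightarrow\quad h(y)<0,\qquad y\in\mathbb R^n. \tag{1}$$

**Example 2.1.** Let $h$ be a level function at $x$, and let $0\ne g\in\partial h(x)$. Since $\langle g,y-x\rangle\le h(y)$, the function $y\mapsto\langle g,y-x\rangle/\|g\|$ is also a level function at $x$.

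The algorithms below select a level function $h_j$ at each iterate $x_j$, $j\ge0$; it is called $\sigma_{x_j}$ in Ref. 4. Put $\sigma_{-1}\equiv-\infty$ and, for $i\ge0$,

$$\sigma_i=\max_{0\le j\le i}h_j,\qquad \Delta(i)=-\min_{x\in C}\sigma_i(x),\qquad T_i=\{x\in C:\sigma_i(x)<0\}.$$

The functions $\sigma_i$ are convex and increase with $i$. Hence, the gap $\Delta(i)$ is nonincreasing.

## 3. Level Function Method

### 3.1. Exact Level Function Method

**Algorithm 3.1.** Exact Level Function Method.

Step 1. Take $x_0\in C$ and $i=0$.

Step 2. Select a level function $h_i$ at $x_i$, and let $x_{i+1}$ be any minimizer of $\sigma_i$ over $C$.

Step 3. Stop if $\Delta(i)\le0$. Otherwise, increase $i$ by one and return to Step 2.

In an infinite run, $\sigma_i(x_{i+1})=-\Delta(i)<0$. As $\sigma_i=\max\{\sigma_{i-1},h_i\}$ and $h_i(x_i)=0$, we have

$$\sigma_i(x_i)=0,\qquad \sigma_i(x_{i+1})<0,\qquad i\ge0. \tag{2}$$

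The convergence theorem assumes one of the following conditions.

**(A)** There is $\alpha>0$ such that $f(x)\ge f(x_j)+\alpha h_j(x)$, for all $j\ge0$ and $x\in T_j$.

**(B)** There is $c>0$ such that $\partial h_j(x)$ contains a vector of norm at least $c$, for all $j\ge0$ and $x\in T_j$.

These are the two alternatives in Proposition 3.4 of Ref. 4. Its condition (a) gives (A) on taking $\epsilon=-h_j(x)$. Its condition (b) is the uniform positive lower bound on subgradient norms labeled (20) there. That display is corrupted in the copy available to us, so we follow the accompanying text, in which it bounds the subgradients of the level functions at points inside the sets $T_j$. Condition (B) requires this of only one subgradient at each such point; see also Example 3.1.

**Theorem 3.1.** Let Algorithm 3.1 generate an infinite sequence $\{x_i\}$, and let the functions $h_j$ have a common Lipschitz constant $L$ on $C$. Then, $\Delta(i)\to0$. If in addition (A) or (B) holds, then a subsequence of $\{x_i\}$ converges to a global minimizer.

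**Proof.** For $0\le j\le i$, we have $h_j(x_j)=0$ and $h_j(x_{i+1})\le-\Delta(i)$, so that

$$0<\Delta(i)\le L\|x_{i+1}-x_j\|.$$

Since $C$ is compact, there are iterates with distinct indices arbitrarily close to each other. As $\Delta(i)$ is nonincreasing, $\Delta(i)\to0$.

Let $x_{-1}$ denote a global minimizer. By compactness and continuity, it remains to show that $\liminf f(x_i)=f(x_{-1})$. Suppose instead that

$$f(x_{-1})<\beta<\liminf_{i\to\infty} f(x_i)$$

for some $\beta$. Let $k\ge-1$ be the last index with $f(x_k)<\beta$. By continuity, the open segment from $x_k$ to $x_{k+1}$ contains a point $z$ with $f(z)<\beta$.

We have $\sigma_k(z)<0$, by (2) and convexity, or by definition if $k=-1$. For $j>k$, we have $f(z)<\beta\le f(x_j)$, so $h_j(z)<0$ by (1). Thus, $z$ lies in every $T_j$, and (A) or (B) applies at $z$.

Let $j>k$. Under (A),

$$h_j(z)\le-(\beta-f(z))/\alpha.$$

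Under (B), fix $r>0$ such that $f<\beta$ on the closed ball in $\mathbb R^n$ with center $z$ and radius $r$. Take $\xi\in\partial h_j(z)$ with $\|\xi\|\ge c$. By (1) and the subgradient inequality,

$$0>h_j(z+r\xi/\|\xi\|)\ge h_j(z)+rc.$$

In either case, $h_j(z)\le-\delta$ for some $\delta>0$ independent of $j>k$. Consequently,

$$-\Delta(i)\le\sigma_i(z)\le\max\{\sigma_k(z),-\delta\}<0,\qquad\text{for all } i\ge0.$$

This contradicts $\Delta(i)\to0$. $\square$

**Remark 3.1.** A global minimizer cannot always serve as the test point. For $f(x)=|x|$, $C=[-1,1]$, $x_0=0$, and $h_0(x)=x$, the algorithm does not stop at $x_0$, and the only minimizer belongs to none of the sets $T_j$. For the same reason, proving only $\inf_i f(x_i)=\min_C f$ would not suffice. The choice of $k$ and $z$ deals with both difficulties.

**Algorithm 3.2.** Exact Scaled Linearized Level Function Method. This is Algorithm 3.1 with each selected level function replaced by its normalized linearization from Example 2.1. It also stops if the selected subgradient is zero.

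**Theorem 3.2.** If Algorithm 3.2 generates an infinite sequence, then $\Delta(i)\to0$ and a subsequence converges to a global minimizer.

**Proof.** Each $h_j$ is affine with a unit gradient. Apply Theorem 3.1 with (B) and $L=c=1$. $\square$

The next example shows that (B) cannot be weakened to a bound at $x_j$ alone, or at some unspecified point of $C$.

**Example 3.1.** Let $f(x)=x$ and $C=[0,1]$, and put

$$x_j=1/2+2^{-j-1},\qquad h_j(x)=\max\{x,x_{j+1}\}-x_j.$$

Then, $h_j$ is a level function at $x_j$, with Lipschitz constant 1 and $h_j'(x_j)=1$. Since $\sigma_i\ge h_i\ge-2^{-i-2}=\sigma_i(x_{i+1})$, this is an infinite run of Algorithm 3.1. It converges to $1/2$, which is not a minimizer.

### 3.2. Projected Level Function Method

**Algorithm 3.3.** Projected Level Function Method. Fix $\lambda\in(0,1)$ and $\epsilon\ge0$. Proceed as in Algorithm 3.1, but stop when $\Delta(i)\le\epsilon$. Whenever $\Delta(i)>0$, let $x_{i+1}$ be the Euclidean projection of $x_i$ onto the nonempty compact convex set

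$$Q_i=\{x\in C:\sigma_i(x)\le-\lambda\Delta(i)\}.$$

The statement of this algorithm in Ref. 4 also uses the symbol $x_i$ for the best point found so far. The proof there projects the current iterate, and we do the same.

**Theorem 3.3.** In Algorithm 3.3, let the functions $h_j$ have a common Lipschitz constant $M$ on $C$. Let $d$ be the diameter of $C$, and put

$$K=M^2d^2\lambda^{-2}(1-\lambda^2)^{-1}.$$

At every iteration $N$ with $\Delta(N)>0$,

$$(N+1)\Delta(N)^2\le K. \tag{3}$$

In particular, if $\epsilon>0$, then $\Delta(i)\le\epsilon$ at any iteration $i>K\epsilon^{-2}$.

**Proof.** We use strong induction on $N$. Let $m\le N$ be the first index with $\lambda\Delta(m)\le\Delta(N)$, and let $u$ minimize $\sigma_N$ over $C$. For $m\le i\le N$,

$$\sigma_i(u)\le-\Delta(N)\le-\lambda\Delta(i),$$

so $u\in Q_i$. Moreover,

$$M\|x_{i+1}-x_i\|\ge h_i(x_i)-h_i(x_{i+1})\ge\lambda\Delta(N).$$

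Summing the projection inequality $\|x_{i+1}-x_i\|^2\le\|x_i-u\|^2-\|x_{i+1}-u\|^2$ over these indices gives

$$(N+1-m)\Delta(N)^2\le M^2d^2\lambda^{-2}=(1-\lambda^2)K.$$

If $m=0$, this implies (3). Otherwise, $\Delta(N)<\lambda\Delta(m-1)$, and the induction hypothesis at $m-1$ gives

$$m\Delta(N)^2\le\lambda^2m\Delta(m-1)^2\le\lambda^2K.$$

Adding the last two inequalities proves (3). $\square$

**Corollary 3.1.** Let Algorithm 3.3 with $\epsilon=0$ generate an infinite sequence. If the functions $h_j$ are uniformly Lipschitz on $C$ and satisfy (A) or (B), then a subsequence converges to a global minimizer.

**Proof.** The relations (2) still hold, and $\Delta(i)\to0$ by (3). After its first paragraph, the proof of Theorem 3.1 uses nothing else about the choice of the iterates. $\square$

## 4. Variational Inequality Problems

The proof of Proposition 3.4(b) in Ref. 4 uses a bound on the radii of balls inside $\operatorname{cl}T_i$ as a bound on the distance between two points of $\operatorname{cl}T_i$. A long, thin set does not permit this inference. Our proof of Theorem 3.1 avoids it. The inference recurs in Section 4 of Ref. 4, where the conclusion itself fails.

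The problem there is to find $x^*\in C$ with $\langle F(x^*),y-x^*\rangle\ge0$ for all $y\in C$. The method is Algorithm 3.1 with $h_j(y)=\langle F(x_j),y-x_j\rangle$. Theorem 4.1 of Ref. 4 asserts that an infinite run converges to a solution if $F$ is continuous and monotone and $\inf_j\|F(x_j)\|>0$. The standard rotation field is a counterexample.

**Example 4.1.** Let $C$ be the closed unit disk in $\mathbb R^2$, let $F(s,t)=(-t,s)$, and let $\|x_0\|=1$. The mapping $F$ is monotone. Each $h_j(y)=\langle F(x_j),y\rangle$ is linear, so $\sigma_i$ is positively homogeneous.

Suppose that $\|x_i\|=1$ and $\sigma_{i-1}(x_i)<0$, as is true for $i=0$. For small $\tau>0$, we have $\sigma_i(x_i-\tau F(x_i))<0$. By homogeneity, $\Delta(i)>0$ and every minimizer of $\sigma_i$ over $C$ has norm 1. By induction, the run is infinite and $\|F(x_i)\|=\|x_i\|=1$ for all $i$.

No unit vector $x$ is a solution, because $y=-F(x)\in C$ gives $\langle F(x),y-x\rangle=-1$. Hence, not even a subsequence converges to a solution.

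## References

1. KELLEY, J. E., *The Cutting-Plane Method for Solving Convex Programs*, Journal of the Society for Industrial and Applied Mathematics, Vol. 8, pp. 703–712, 1960.

2. CHENEY, E. W., and GOLDSTEIN, A. A., *Newton's Method for Convex Programming and Tchebycheff Approximation*, Numerische Mathematik, Vol. 1, pp. 253–268, 1959.

3. PLASTRIA, F., *Lower Subdifferentiable Functions and Their Minimization by Cutting Planes*, Journal of Optimization Theory and Applications, Vol. 46, pp. 37–53, 1985.

4. XU, H., *Level Function Method for Quasiconvex Programming*, Journal of Optimization Theory and Applications, Vol. 108, pp. 407–437, 2001.

5. SUN, H., XU, H., MESKARIAN, R., and WANG, Y., *Exact Penalization, Level Function Method, and Modified Cutting-Plane Method for Stochastic Programs with Second Order Stochastic Dominance Constraints*, SIAM Journal on Optimization, Vol. 23, pp. 602–631, 2013.

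6. HASKELL, W. B., HUANG, W., and XU, H., *Preference Elicitation and Robust Optimization with Multi-Attribute Quasi-Concave Choice Functions*, arXiv:1805.06632, 2018.

7. ELZINGA, J., and MOORE, T. G., *A Central Cutting Plane Algorithm for the Convex Programming Problem*, Mathematical Programming, Vol. 8, pp. 134–145, 1975.

8. NESTEROV, Y., *Introductory Lectures on Convex Optimization: A Basic Course*, Kluwer Academic Publishers, Boston, Massachusetts, 2004.

9. LEMARÉCHAL, C., NEMIROVSKII, A., and NESTEROV, Y., *New Variants of Bundle Methods*, Mathematical Programming, Vol. 69, pp. 111–147, 1995.
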